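\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\Top}[1]{\textnormal{Top-}\ensuremath{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tribes}{\mathrm{Tribes}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\bits}{\{\pm1\}}

\title{Tight Greediness Hierarchy Theorems for Decision Tree Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Top{k} algorithm of Blanc, Lange, Pabbaraju, Sullivan, Tan, and Tiwari grows a decision tree by trying the $k$ best-scoring splits at every node. Their greediness hierarchy theorem separates \Top{(k+1)} from \Top{k} at equal depth budgets, and each further choice extends the separation by one level.

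We show that a single choice can outweigh any amount of depth. For all $k\ge1$ and $H\ge2$, there is a distribution on $H+k$ features on which \Top{(k+1)} is perfectly accurate at depth $2$, while \Top{k} has accuracy at most $\frac12+\eps$ at depth $H$. We then determine the extent of the hierarchy for monotone targets with uniform features, where the known separation at depth $h$ required $h$ extra choices. One extra choice suffices, and the separation holds against depth $H$ whenever $k+H\le c_0\eps^2h^2$, for an absolute constant $c_0>0$. More generally, for $H\ge h$ and $k+H\le2^{h/4}$, the largest accuracy gain of \Top{(k+1)} at depth $h$ over \Top{k} at depth $H$ on such data is $\Theta(\min\{1,h/\sqrt{k+H}\})$.
\end{abstract}

\section{Introduction}

The classic decision tree learners ID3, C4.5, and CART \cite{Qui86,Qui93,BFSO84} commit at each node to the feature with the best score. This makes them fast, but it can lead them far from the best tree of a given depth. Blanc, Lange, Pabbaraju, Sullivan, Tan, and Tiwari \cite{BLP23} proposed a compromise between greed and exhaustive search. Their algorithm, \Top{k}, recurses on each of the $k$ best features and keeps the most accurate result.

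Their main theoretical result is a \emph{greediness hierarchy theorem}. For $k<K$, they give a distribution on which \Top{K} has accuracy $1-\eps$ at depth $h$, while \Top{k} has accuracy at most $\frac12+\eps$ at depth $h+(K-k-1)$. For $K=k+1$ the two budgets are equal, and on their distribution \Top{k} recovers as soon as it is given one more level. They also prove a separation for monotone distributions. It compares equal depth budgets, and it requires $K-k\ge h$ and $\tilde\Omega(h)\le K\le\tilde O(h^2)$.

These results leave open that a choice is worth only a level or so of depth, and that on monotone data a single choice is worth very little.
\begin{quote}
\emph{How much depth does it take to make up for one missing choice?}
\end{quote}
In general, no amount is enough. For monotone targets with uniform features, the answer is quadratic in $h$.

\subsection{Our contributions}

As in \cite{BLP23}, accuracy means test accuracy and the sample is taken to be sufficiently large. Every guarantee below holds with probability tending to $1$ as the sample size grows, for every strictly concave impurity function and every way of breaking ties. The distributions we construct do not depend on the impurity function.

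\subsubsection{One choice against arbitrary depth}

\begin{theorem}[Greediness hierarchy with an unbounded depth gap]\label{thm:general}
Let $\eps\in(0,\frac12)$, $k\ge1$, and $H\ge2$. There is a data distribution over $d=H+k$ binary features on which \Top{(k+1)} achieves accuracy $1$ with depth budget $2$, and \Top{k} achieves accuracy at most $\frac12+\eps$ with depth budget $H$.

The same holds with uniformly distributed features if accuracy $1$ is relaxed to $1-\eps$.
\end{theorem}

Accuracy on a large sample is nondecreasing in both the number of choices and the depth budget. Theorem~\ref{thm:general} therefore implies Theorems~1 and~2 of \cite{BLP23} for all $h\ge2$, with $h+(K-k-1)$ replaced by any number at all. For uniform features and $\eps<\frac18$, neither the depth $2$ nor the dimension $H+k$ can be lowered, even by one (Proposition~\ref{prop:dimension}).

\subsubsection{The extent of the hierarchy for monotone data}

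A distribution is \emph{monotone} if $\Pr[y=1\mid x]$ is nondecreasing in each feature. This rules out the parity structure behind Theorem~\ref{thm:general}, and with uniform features it is a setting in which greedy algorithms have provable guarantees. We show that consecutive levels of the hierarchy are still far apart.

\begin{theorem}[Monotone greediness hierarchy with a quadratic depth gap]\label{thm:monotone}
There is an absolute constant $c_0>0$ such that the following holds. Let $\eps\in(0,\frac12)$, and let $k,h,H$ be positive integers with
\[
k+H\le c_0\,\eps^2h^2 .
\]
Then there is a monotone Boolean function $f$ of $\mathrm{poly}(h)$ features such that, on uniform examples labeled by $f$, \Top{(k+1)} achieves accuracy at least $1-\eps$ with depth budget $h$, and \Top{k} achieves accuracy at most $\frac12+\eps$ with depth budget $H$.
\end{theorem}

Table~\ref{tab} compares the parameters with those of \cite{BLP23}. In addition, the labels in Theorem~\ref{thm:monotone} are deterministic, whereas the earlier constructions use label noise.

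\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
\toprule
Data & Result & $K-k$ & Range of $K$ & \Top{K} succeeds at & \Top{k} fails at\\
\midrule
general & \cite{BLP23} & $\ge1$ & all & $h$ & $h+K-k-1$\\
general & Theorem~\ref{thm:general} & $\ge1$ & all & $2$ & any given $H$\\
monotone & \cite{BLP23} & $\ge h$ & $\tilde\Omega(h)$ to $\tilde O(h^2)$ & $h$ & $h$\\
monotone & Theorem~\ref{thm:monotone} & $\ge1$ & $2$ to $\Theta(\eps^2h^2)$ & $h$ & $\Theta(\eps^2h^2)$\\
\bottomrule
\end{tabular}
\caption{Separations between \Top{K} and \Top{k}. The last two columns are depth budgets.}
\label{tab}
\end{table}

Our last theorem shows that this is where the monotone hierarchy ends, and gives the rate at which it fades. Let $\opt_h$ be the accuracy of the best tree of depth at most $h$.

\begin{theorem}[The value of one choice on monotone data]\label{thm:tradeoff}
Let $k\ge1$ and $H\ge h\ge1$.
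\begin{enumerate}
\item[(a)] On every monotone distribution with uniform features, \Top{k} with depth budget $H$ achieves accuracy at least $\opt_h-h/\sqrt{k+H}$. If moreover $0<\eps\le\frac1{16}$, $\opt_h\ge1-\eps$, and $H>576\eps^2h^2$, then its accuracy exceeds $\frac12+\eps$.
\item[(b)] There are absolute constants $c_1,h_0>0$ such that, if $h\ge h_0$ and $k+H\le2^{h/4}$, then for some monotone Boolean function with uniform features, the accuracy of \Top{(k+1)} with depth budget $h$ exceeds that of \Top{k} with depth budget $H$ by at least $c_1\min\{1,h/\sqrt{k+H}\}$.
\end{enumerate}
\end{theorem}

Part (a) adapts known arguments \cite{BLT20b,BLQT21}; the new content is that a single extra choice meets their bounds. In the worst case, the $(k+1)$-st choice is worth as much as exhaustive search, up to a constant factor. Part (a) also shows that, for $\eps\le\frac1{16}$ and $H\ge h$, the depth $H$ in Theorem~\ref{thm:monotone} is optimal up to an absolute constant, and that the range of $k$ is optimal up to a constant for each fixed $\eps$.

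\section{Related work}

\paragraph{Guarantees and lower bounds for greedy algorithms.}
It is folklore that a parity of two features, hidden among irrelevant ones, can defeat a greedy algorithm up to any given depth. That example defeats \Top{(k+1)} as well. For monotone targets with uniform features, Blanc, Lange, and Tan \cite{BLT20a,BLT20b} compare greedy trees with optimal ones. In particular, \cite{BLT20b} shows that greedy trees of size $s^{O((\log s)/\eps^2)}$ come within $\eps$ of the best tree of size $s$, and that size $s^{\tilde\Omega(\log s)}$ can be necessary. This lower bound is the closest precedent for our quadratic gap, but it compares only the two ends of the hierarchy. Guarantees for product distributions appear in \cite{BLT20b,SGBH26}. Tan, Klusowski, and Balasubramanian \cite{TKB24} relate the success of CART to staircase structure, in which earlier splits make new features visible. We use the same effect to mislead the learner.

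\paragraph{The works of \cite{BLP23} and \cite{BLQT21}.}
Our constructions keep the template of \cite{BLP23}: a parity or Tribes function determines most of the label, and weakly informative features distract the algorithm. Pairing Tribes with a majority-like distraction goes back to \cite{BLT20a,BLT20b}. Our addition is a set of distracting features that is replenished as it is used. Blanc, Lange, Qiao, and Tan \cite{BLQT21} show that a tree can be pruned, at small cost in accuracy, so that it queries only influential features. The dependence on $k$ in Theorem~\ref{thm:tradeoff}(a) is their argument. The dependence on $H$ follows \cite{BLT20b}, which rests on the influence inequalities of \cite{OSSS05,JZ11}.

\paragraph{Other algorithms between greedy and optimal.}
Babbar, McTavish, Rudin, and Seltzer \cite{BMRS25} prove a $1-\eps$ versus $\frac12+\eps$ separation between their lookahead algorithm and the greedy one, at a common depth budget. Limited discrepancy search gives another family of intermediate algorithms \cite{KSN26}. We are not aware of an earlier strengthening of the separations between levels of the \Top{k} hierarchy.

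\section{The \texorpdfstring{\Top{k}}{Top-k} algorithm}\label{sec:algorithm}

\subsection{Background and notation}

Features lie in $\bits^d$ and labels in $\{0,1\}$. In every distribution we consider, each feature vector has positive probability. A \emph{restriction} $\rho$ fixes some features and leaves the others \emph{free}. We identify a node of a tree with the restriction on its path, and no path queries a feature twice. Write $\partial_ig(x)=\frac12\bigl(g(x^{i\to1})-g(x^{i\to-1})\bigr)$. If the features are uniform and $p(x)=\Pr[y=1\mid x]$, the \emph{correlation} of a free feature $i$ at $\rho$ is
\[
\E[yx_i\mid\rho]=\E[\partial_ip\mid\rho].
\]

\begin{definition}[Score]
Fix a strictly concave $G:[0,1]\to[0,1]$, symmetric about $\frac12$, with $G(0)=G(1)=0$ and $G(\frac12)=1$. The \emph{score} of a free feature $i$ at $\rho$ is
\[
G(\E[y\mid\rho])-\sum_{b=\pm1}\Pr[x_i=b\mid\rho]\;G(\E[y\mid\rho,\,x_i=b]).
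\]
It is a \emph{population} or an \emph{empirical} score according to whether it is computed on the distribution or on the sample.
\end{definition}

Entropy, the Gini index, and $2\sqrt{p(1-p)}$ all qualify. The definition in \cite{BLP23} asks only for concavity, but the proofs there also use that a larger correlation gives a strictly larger score.

At each restriction, rank the free features by empirical score, breaking ties arbitrarily. The \emph{candidates} of \Top{k} are the first $k$ features in this ranking, or all free features if there are fewer than $k$. If the depth budget is zero, no feature is free, or all labels at the node agree, then \Top{k} returns the best constant. Otherwise it splits on each candidate in turn, recurses on both children with the budget reduced by one, and returns the resulting tree of highest training accuracy.

\subsection{Basic properties of the algorithm}

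\begin{definition}[Admissible trees and faithful samples]
A tree is \emph{$k$-admissible} if each internal node queries a candidate of \Top{k} at that node. A sample is \emph{faithful} if it contains every feature vector, and if it preserves every strict inequality between two population scores at a common restriction and between the accuracies of two classifiers.
\end{definition}

The next lemma is the search space lemma of \cite[Section 3.2]{BLP23}, transferred to test accuracy.

\begin{lemma}[\Top{k} finds the best admissible tree]\label{lem:search}
An i.i.d.\ sample is faithful with probability tending to $1$ as its size grows. On a faithful sample, \Top{k} with depth budget $h$ returns a tree of maximum test accuracy among the $k$-admissible trees of depth at most $h$.
\end{lemma}

From now on the sample is faithful. We compare scores using the following variant of \cite[Proposition 7.7]{BLT20a}.

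\begin{lemma}[Comparing splits]\label{lem:compare}
Suppose feature $i$ is unbiased at $\rho$ and its two children have label means $a\pm c$. If both children of feature $j$ have label means in the open interval $(a-c,a+c)$, then $i$ outranks $j$ at $\rho$. In particular, for uniform features, a feature of strictly larger absolute correlation is ranked higher.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:algorithm}.

\section{Tight bounds on the power of one choice}\label{sec:theory}

\paragraph{Intuition for the proofs.}
Call the distracting features \emph{decoys}. For \Top{(k+1)} to get started, at most $k$ decoys should outrank the useful features at the root. For \Top{k} to fail, at least $k$ should do so at the nodes it reaches, although every query uses one up. We reconcile these demands by letting decoys interact, so that querying one raises the correlation of others. \Top{(k+1)} can avoid the decoys altogether and never sees this happen.

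Without monotonicity, the first query can activate all the other decoys at once. With monotonicity, the interactions must be dominated by the linear terms. We therefore place them on the edges of a bounded-degree graph, and use expansion to ensure that the supply of active decoys is never exhausted.

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:general}

The $d=H+k$ features are $x_1,x_2$ and the decoys $z_1,\dots,z_{d-2}$. Put
\[
Q(z)=\sum_{j\le k}z_j+2d^2\sum_{i<j}z_iz_j+2\sum_{i<j<l}z_iz_jz_l,
\qquad
W=\eta\Bigl(Q(z)+\frac{x_1}2\Bigr),
\]
where $\eta=\eps/(1+\max|Q|)$. Thus $|W|\le\eps$ and $\eta\le\eps$. Writing $Y=2y-1$ for the label, define two distributions.
\begin{itemize}
\item In $\mathcal D_1$, the point $(x_1,x_2,z)$ has probability $2^{-d}(1+x_1x_2W)$, and $Y=x_1x_2$.
\item In $\mathcal D_2$, the features are uniform and $\E[Y\mid x_1,x_2,z]=(1-\eps)x_1x_2+W$.
\end{itemize}
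Since $W$ does not depend on $x_2$, in both cases $(x_1,z)$ is uniform and $\E[Y\mid x_1,z]=W$.

\begin{lemma}[\Top{(k+1)} succeeds]\label{lem:gen-succeeds}
On both distributions, a depth-$2$ tree predicting $Y=x_1x_2$ is $(k+1)$-admissible. Its accuracy is $1$ on $\mathcal D_1$ and $1-\eps/2$ on $\mathcal D_2$.
\end{lemma}

\begin{lemma}[\Top{k} fails]\label{lem:gen-fails}
On both distributions, every $k$-admissible tree of depth at most $H$ has accuracy at most $(1+\eps)/2$.
\end{lemma}

With Lemma~\ref{lem:search}, these two lemmas give Theorem~\ref{thm:general}. Appendix~\ref{app:general} proves them, along with the following converse.

\begin{proposition}[Optimality of depth and dimension]\label{prop:dimension}
Suppose the features are uniform. Then \Top{1} with depth budget $1$ achieves accuracy $\opt_1$. If $\eps<\frac18$, $\opt_2\ge1-\eps$, $H\ge2$, and $d<H+k$, then \Top{k} with depth budget $H$ achieves accuracy greater than $\frac12+\eps$.
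\end{proposition}

\subsection{Proof of Theorem~\ref{thm:monotone}}\label{sec:monotone}

One construction serves for both Theorem~\ref{thm:monotone} and Theorem~\ref{thm:tradeoff}(b). The lemmas of this subsection are proved in Appendix~\ref{app:monotone}. Fix the absolute constants
\[
\alpha=4^{-14},\qquad\delta=\alpha/200 .
\]
The main ingredient is a monotone polynomial that has only $k$ prominent variables at the start, and still has at least $k$ after any $H$ queries.

\begin{lemma}[Self-replenishing decoys]\label{lem:decoys}
For all $k,H\ge1$ there is a multilinear quadratic polynomial $P$ in at most $401(k+H)$ uniform $\pm1$ variables such that:
\begin{enumerate}
\item[(i)] $0\le\partial_jP\le3$ everywhere, for every $j$, and $\E[P^2]\le61^2(k+H)$;
\item[(ii)] $\E[\partial_jP]=1$ for all but $k$ variables $j$, called the \emph{seeds};
\item[(iii)] if $\rho$ fixes at most $H$ variables, then at least $k$ free variables $j$ have $\E[\partial_jP\mid\rho]\ge1+\alpha$.
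\end{enumerate}
\end{lemma}

The second ingredient replaces label noise by auxiliary features.

\begin{lemma}[Removing label noise]\label{lem:noise}
Let $p:\bits^d\to[0,1]$ be monotone, let $t\ge1$ and $\xi>0$, and put $\ell=t+\lceil(t+1)^2/\xi^2\rceil$. There is a monotone $f:\bits^d\times\bits^\ell\to\{0,1\}$ such that $|\E_r[f(v,r)\mid\pi]-p(v)|\le\xi$ for every $v\in\bits^d$ and every restriction $\pi$ of at most $t$ coordinates of the uniform vector $r$.
\end{lemma}

\paragraph{Description of the target.}
The parameters are $k,H\ge1$, $h\ge32$, and $\gamma_0\in(0,\frac12]$, subject to
\begin{equation}\label{eq:sigma}
\sigma:=\frac{1000\,\gamma_0\sqrt{k+H}}{h}\le\delta .
\end{equation}

Let $\tribes(x)\in\{0,1\}$ be the OR of $m$ disjoint terms, each an AND of $w$ features, with $+1$ meaning true. Choose $w$ so that $8\gamma_0/h\le2^{-w}<16\gamma_0/h$. Then choose $m$ as large as possible subject to $\gamma:=\E[\tribes]=1-(1-2^{-w})^m\le\gamma_0$. Every feature of $\tribes$ has $\E[\partial_i\tribes]=\tau:=2^{-w}(1-2^{-w})^{m-1}$. We have
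\begin{equation}\label{eq:tribes}
\gamma\ge\gamma_0\Bigl(1-\frac{16}h\Bigr),\qquad
\frac{4\gamma_0}h\le\tau\le\frac{16\gamma_0}h,\qquad
m\tau\le\gamma,\qquad 1\le m\le\frac h4 .
\end{equation}
The first bound holds because one more term would add at most $2^{-w}$ to $\gamma$. The second holds because $(1-2^{-w})^{m-1}\ge1-\gamma\ge\frac12$. The third holds because $m\tau$ is the probability that exactly one term is true, and it gives $m\le\gamma_0/\tau\le h/4$.

Let $P(z)$ be given by Lemma~\ref{lem:decoys}; its variables are the decoys. Set
\[
\mu=\max\{\gamma,\tfrac14\},\qquad
\kappa_0=\frac{1-\mu}{1-\gamma}\in[\tfrac12,1],\qquad
\lambda=\frac{\kappa_0\tau}{1+\alpha/2},\qquad
q(z)=\mu+\mathrm{clip}(\lambda P(z)),
\]
where $\mathrm{clip}$ is the projection onto $[-\frac18,\frac18]$. Since $\lambda\le\tau$, Lemma~\ref{lem:decoys}(i) and \eqref{eq:tribes} give
\begin{equation}\label{eq:variance}
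\E[(\lambda P)^2]\le\sigma^2 .
\end{equation}
Define
\[
p(x,z)=\begin{cases}
\min\{q(z),\gamma\}/\gamma&\text{if }\tribes(x)=1,\\[2pt]
\max\{q(z)-\gamma,\,0\}/(1-\gamma)&\text{if }\tribes(x)=0.
\end{cases}
\]
Both cases lie in $[0,1]$ and are nondecreasing in $q$. The first exceeds the second by
\[
\kappa(q):=\min\Bigl\{\frac q\gamma,\ \frac{1-q}{1-\gamma}\Bigr\}\ge0 .
\]
Hence $p$ is monotone. A label $y$ drawn with mean $p(x,z)$ satisfies
\begin{equation}\label{eq:coupling}
\Pr[y=1\mid z]=q(z),\qquad\Pr[y\ne\tribes(x)\mid z]=|q(z)-\gamma| .
\end{equation}
The choice of $\lambda$ puts the correlation of a Tribes feature near $\lambda(1+\alpha/2)$. This is halfway between the two levels $\lambda$ and $\lambda(1+\alpha)$ that come from parts (ii) and (iii) of Lemma~\ref{lem:decoys}.

Finally, obtain the target $f(x,z,r)$ from $p$ by Lemma~\ref{lem:noise}, with $t=H+h$ and $\xi=\alpha\lambda/10$. The next two lemmas concern uniform examples labeled by $f$.

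\begin{lemma}[\Top{(k+1)} succeeds]\label{lem:mon-succeeds}
Some $(k+1)$-admissible tree $T$ of depth at most $h$ has $\Pr[T\ne\tribes]\le e^{-h/8}$.
\end{lemma}

\begin{lemma}[\Top{k} fails]\label{lem:mon-fails}
Every $k$-admissible tree $T$ of depth at most $H$ has $\Pr[T\ne\tribes]\ge(1-\sigma^2/\delta^2)\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Take $c_0=(\delta/2000)^2$ and $\gamma_0=\frac12$. The hypothesis gives $\sigma\le\delta\eps/4$ and $h\ge2000/(\delta\eps)$. So the construction applies, and $e^{-h/8}\le8/h\le\eps/8$. By \eqref{eq:tribes}, $\gamma\ge\frac12-\frac\eps8$, and therefore $\mu=\gamma$. By \eqref{eq:variance}, \eqref{eq:coupling}, and Lemma~\ref{lem:noise},
\[
\Pr[f\ne\tribes]\le\E|q-\gamma|+\xi\le\sigma+8/h\le\eps/4 .
\]
By Lemmas~\ref{lem:search} and~\ref{lem:mon-succeeds}, \Top{(k+1)} has accuracy at least $1-\frac\eps8-\frac\eps4$. By Lemma~\ref{lem:mon-fails}, the output of \Top{k} disagrees with $\tribes$ with probability at least $(1-\frac{\eps^2}{16})(\frac12-\frac\eps8)\ge\frac12-\frac\eps4$. Its accuracy is thus at most $\frac12+\frac\eps2$. The number of features is polynomial in $h$ because $k+H\le h^2$ and $\xi=\Omega(1/h)$.
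\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{sec:tradeoff}

Part (a) is proved in Appendix~\ref{app:tradeoff}. For part (b), we make $\tribes$ unbalanced. This lowers its correlations and leaves room for more decoys.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(b)]
Use the construction above with
\[
\gamma_0=\min\Bigl\{\frac18,\ \frac{\delta h}{2000\sqrt{k+H}}\Bigr\}.
\]
Then $\sigma\le\delta/2$, $\gamma_0/2\le\gamma\le\frac18$, and $\mu=\frac14$, so $q\in[\frac18,\frac38]$. Consequently $p=1$ where $\tribes=1$, and $p\le\frac38$ elsewhere. With labels drawn according to $p$, the accuracy of a tree $T$ falls short of that of $\tribes$ by exactly
\[
\E\bigl[\,|2p-1|\cdot\mathbf 1[T\ne\tribes]\,\bigr],
\]
which lies between $\frac14\Pr[T\ne\tribes]$ and $\Pr[T\ne\tribes]$. By Lemma~\ref{lem:noise}, applied at each leaf, passing from $p$ to $f$ changes the accuracy of a tree of depth at most $H$ by at most $\xi$. Also $\xi\le\gamma/100$, since $\lambda\le\tau\le\gamma$. By Lemmas~\ref{lem:search}, \ref{lem:mon-succeeds}, and~\ref{lem:mon-fails}, the gap between the two algorithms is at least
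\[
\tfrac14\cdot\tfrac34\,\gamma-e^{-h/8}-2\xi\ \ge\ \frac{\gamma_0}{16}-e^{-h/8}.
\]
Since $k+H\le2^{h/4}$, we have $\gamma_0=\Omega(2^{-h/8})$. For $h$ above an absolute constant, the gap is therefore at least $\gamma_0/32$.
\end{proof}

\section{Conclusion}

Choices in decision tree learning cannot be traded for depth at any fixed rate. In general, one extra choice can make depth $2$ better than any prescribed depth. On monotone data with uniform features, it can make depth $h$ far better than depth of order $h^2$. Beyond that point its value decays like $h/\sqrt{k+H}$.

Three questions remain. First, we have not optimized the sample size, and our argument needs it to be at least exponential in $H$. It would be useful to know the largest depth gap attainable with a given number of examples. Second, we have not determined the best dependence on $\eps$ in the range of $k$ in Theorem~\ref{thm:monotone}. Third, our monotone targets are only close to trees of depth $h$. For targets computed exactly by such trees, greedy algorithms have stronger guarantees \cite{BLT20a}, so the hierarchy there must have a different shape.

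\begin{thebibliography}{BMRS25}

\bibitem[BMRS25]{BMRS25} V.~Babbar, H.~McTavish, C.~Rudin, and M.~Seltzer. Near-optimal decision trees in a SPLIT second. In \emph{ICML}, 2025. arXiv:2502.15988.

\bibitem[BLP+23]{BLP23} G.~Blanc, J.~Lange, C.~Pabbaraju, C.~Sullivan, L.-Y.~Tan, and M.~Tiwari. Harnessing the power of choices in decision tree learning. In \emph{NeurIPS}, 2023. arXiv:2310.01551.

\bibitem[BLQT21]{BLQT21} G.~Blanc, J.~Lange, M.~Qiao, and L.-Y.~Tan. Properly learning decision trees in almost polynomial time. In \emph{FOCS}, 2021. arXiv:2109.00637.

\bibitem[BLT20a]{BLT20a} G.~Blanc, J.~Lange, and L.-Y.~Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. In \emph{ITCS}, 2020. arXiv:1911.07375.

\bibitem[BLT20b]{BLT20b} G.~Blanc, J.~Lange, and L.-Y.~Tan. Provable guarantees for decision tree induction: the agnostic setting. In \emph{ICML}, 2020. arXiv:2006.00743.

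\bibitem[BFSO84]{BFSO84} L.~Breiman, J.~Friedman, C.~Stone, and R.~Olshen. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[Bur73]{Bur73} D.~L.~Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1(1):19--42, 1973.

\bibitem[JZ11]{JZ11} R.~Jain and S.~Zhang. The influence lower bound via query elimination. \emph{Theory of Computing}, 7:147--153, 2011.

\bibitem[KSN26]{KSN26} H.~Kiossou, P.~Schaus, and S.~Nijssen. Anytime optimal decision tree learning with continuous features. arXiv:2601.14765, 2026.

\bibitem[OSSS05]{OSSS05} R.~O'Donnell, M.~Saks, O.~Schramm, and R.~Servedio. Every decision tree has an influential variable. In \emph{FOCS}, 2005.

\bibitem[Pin73]{Pin73} M.~Pinsker. On the complexity of a concentrator. In \emph{7th International Teletraffic Congress}, 1973.

\bibitem[Qui86]{Qui86} J.~R.~Quinlan. Induction of decision trees. \emph{Machine Learning}, 1(1):81--106, 1986.

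\bibitem[Qui93]{Qui93} J.~R.~Quinlan. \emph{C4.5: Programs for Machine Learning}. Morgan Kaufmann, 1993.

\bibitem[SGBH26]{SGBH26} A.~Soltani Moakhar, F.~Ghahremani, K.~Banihashem, and M.~Hajiaghayi. Decision tree learning on product spaces. In \emph{ICML}, 2026. arXiv:2605.12983.

\bibitem[TKB24]{TKB24} Y.~S.~Tan, J.~M.~Klusowski, and K.~Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

\end{thebibliography}

\appendix

\section{Proofs deferred from Section~\ref{sec:algorithm}}\label{app:algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Empirical probabilities converge almost surely to population probabilities. The function $G$ is continuous on $(0,1)$, and a conditional label mean of $0$ or $1$ is estimated exactly once the node contains an example. So empirical scores and accuracies converge to their population values. Faithfulness involves only finitely many strict inequalities, which proves the first claim.

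For a fixed root, training accuracy is maximized by optimizing the two subtrees separately, and a constant does no better than a split whose two leaves carry that constant. By induction on the budget, \Top{k} maximizes training accuracy over $k$-admissible trees of depth at most $h$. By faithfulness, such a maximizer also maximizes test accuracy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $A$ be the affine function that agrees with $G$ at $a\pm c$. The average impurity after splitting on $i$ is $A(a)$. By strict concavity, $G>A$ on $(a-c,a+c)$. The label means of the children of $j$ have weighted average $a$, so their average impurity exceeds $A(a)$. Thus $i$ has the strictly larger population score, and faithfulness preserves this.
\end{proof}

\section{Proofs deferred from Section~\ref{sec:theory}}

\subsection{Proofs deferred from Section~\ref{sec:general}}\label{app:general}

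Let $\rho$ fix $t$ decoys, whose values sum to $s$, and no other feature. We compute how far each split at $\rho$ moves the mean of $Y$.

The feature $x_1$ is unbiased and moves the mean by $\pm\eta/2$. A free decoy $z_j$ is unbiased and moves it by $\pm\eta\,\E[\partial_jQ\mid\rho]$, where
\begin{equation}\label{eq:Q}
\E[\partial_jQ\mid\rho]=\mathbf 1[j\le k]+2d^2s+(s^2-t).
\end{equation}
For $t=0$ this equals $\mathbf 1[j\le k]$. For $t\ge1$ it is a nonzero integer. Indeed, if $s\ne0$ then the middle term dominates, and if $s=0$ then $t\ge2$ and the value is at most $-1$.

Under $\mathcal D_2$, the feature $x_2$ does not move the mean. Under $\mathcal D_1$, let $a=\E[Y\mid\rho]$, so that $|a|\le\eps$. For $b=\pm1$,
\[
\Pr[x_2=b\mid\rho]=\tfrac12(1+b\eta/2),\qquad
\E\bigl[Y\,\mathbf 1[x_2=b]\mid\rho\bigr]=a/2 .
\]
So the mean moves from $a$ to $a/(1+b\eta/2)$, a distance of at most $\eps(\eta/2)/(1-\eta/2)<\eta/2$.

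By Lemma~\ref{lem:compare}, the ranking at $\rho$ has the following form on both distributions: \emph{first the free decoys for which \eqref{eq:Q} is nonzero, then $x_1$, then everything else.}

\begin{proof}[Proof of Lemma~\ref{lem:gen-succeeds}]
At the root, $x_1$ has rank $k+1$. We claim that $x_2$ has rank $1$ once $x_1$ is fixed. Under $\mathcal D_1$, splitting on $x_2$ gives two pure children, while splitting on a decoy gives children whose means of $Y$ lie in $[-\eps,\eps]$. Under $\mathcal D_2$, splitting on $x_2$ moves the mean by $\pm(1-\eps)$, while a decoy moves it by at most $\eta<1-\eps$. This proves the claim. The accuracy is $\frac12+\frac12\E[x_1x_2Y]$, which has the stated values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen-fails}]
At the root, the candidates are $z_1,\dots,z_k$. At a node reached by $t$ decoy queries with $1\le t\le H-2$, there are $d-2-t\ge k$ free decoys, and all of them outrank $x_1$ and $x_2$. So on every path the first $H-1$ queries are decoys, and no path queries both $x_1$ and $x_2$. Viewing the tree $T$ as $\pm1$-valued, we get $\E_{\rm unif}[Tx_1x_2]=0$. On both distributions it follows that $\E[TY]=\E_{\rm unif}[TW]\le\eps$.
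\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dimension}]
With its best leaf labels, a single split on a feature of correlation $c$ has accuracy $\frac12+\max\{|\E y-\frac12|,|c|\}$. The top-ranked feature maximizes $|c|$, which proves the first claim.

For the second, let $T$ be a $\pm1$-valued tree of depth at most $2$ with accuracy at least $1-\eps$. If $T$ is equivalent to a tree of depth at most $1$, the first claim finishes the proof. Otherwise, let $T_+$ and $T_-$ be the subtrees of its root. Each is a constant or a signed feature. If $T_-\ne-T_+$, they agree on at least half of the cube, so $T$ agrees with $T_+$ on at least three quarters. Then $\opt_1\ge\frac34-\eps>\frac12+\eps$, and the first claim applies again.

The remaining case is $T=\pm x_ix_j$. We show that a $k$-admissible tree of depth at most $H$ computes it. This is immediate if $d\le k$. Otherwise, query arbitrary candidates until $k+1$ features are free, which takes $d-k-1\le H-2$ queries. If $x_i$ and $x_j$ are both still free, one of them is a candidate, and we query it. If not, we query any candidate. Now every free feature is a candidate and at most one of $x_i,x_j$ is free, so one more query suffices.
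\end{proof}

\subsection{Proofs deferred from Section~\ref{sec:monotone}}\label{app:monotone}

\begin{proof}[Proof of Lemma~\ref{lem:decoys}]
Put $L=k+H$ and $N=200L$.

\emph{The graph.} We need a simple graph on $N$ vertices, with degrees at most $6$, in which every set $A$ of at most $L$ vertices has at least $|A|$ neighbors outside $A$. The standard probabilistic argument \cite{Pin73} provides one. Join each $v$ to $\pi_1(v),\pi_2(v),\pi_3(v)$, for three independent uniform permutations, and discard loops and repeated edges. If a set $A$ of size $a$ fails, then some superset of $A$ of size $2a$ contains all three images of $A$. The probability that this happens for some $A$ is at most
\[
\sum_{a=1}^{L}\binom Na^2\Bigl(\frac{2a}N\Bigr)^{3a}
\le\sum_{a=1}^{L}\Bigl(\frac{8e^2a}N\Bigr)^a
\le\sum_{a\ge1}0.3^a<1 .
\]
Fix such a graph and call its vertices \emph{ordinary}. Add $k$ \emph{seed} vertices and join each to two ordinary vertices, using $2k$ distinct ordinary vertices in all. Degrees are now at most $7$, so each edge meets at most $12$ others. Choose a proper edge coloring $\chi$ with colors in $\{0,\dots,12\}$.

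\emph{The polynomial.} A seed $u$ carries one variable $z_u$, and we put $B_u=z_u$. An ordinary vertex $v$ carries two variables, and we put $B_v=z_{v,1}-2z_{v,2}$. There are $k+2N\le401L$ variables. Define
\[
P=2\sum_{u\text{ seed}}z_u+\sum_{v\text{ ordinary}}(z_{v,1}+z_{v,2})
+\alpha\sum_{\text{edges }uv}4^{\chi(uv)}B_uB_v .
\]
For any vertex $v$, let $F_v=\sum_{u\sim v}4^{\chi(uv)}B_u$. The derivatives of $P$ with respect to $z_u$, $z_{v,1}$, and $z_{v,2}$ are respectively
\begin{equation}\label{eq:derivatives}
2+\alpha F_u,\qquad1+\alpha F_v,\qquad1-2\alpha F_v .
\end{equation}
The colors at a vertex are distinct, so $|F_v|\le3\sum_{c=0}^{12}4^c<4^{13}$, and thus $\alpha|F_v|<\frac14$. Hence all derivatives lie in $[0,3]$. Since $\E P=0$, Parseval's identity gives $\E[P^2]\le\sum_j\E[(\partial_jP)^2]\le9\cdot401L\le61^2L$. This proves (i). Part (ii) follows from $\E F_v=0$.

\emph{Replenishment.} Let $\rho$ fix at most $H$ variables. Call a vertex \emph{touched} if $\rho$ fixes one of its variables, and call a free variable $j$ \emph{active} if $\E[\partial_jP\mid\rho]\ge1+\alpha$. By \eqref{eq:derivatives}, the variable of each untouched seed is active.

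The number $\E[B_u\mid\rho]$ is $0$ if $u$ is untouched, and lies in $\{\pm1,\pm2,\pm3\}$ if $u$ is touched. Let $v$ be an untouched ordinary vertex with a touched neighbor, and let $c$ be the least color of an edge from $v$ to a touched vertex. In the sum defining $\E[F_v\mid\rho]$, the term of color $c$ is not divisible by $4^{c+1}$, and every other term is. So $\E[F_v\mid\rho]$ is a nonzero integer. By \eqref{eq:derivatives}, $z_{v,1}$ is active if this integer is positive, and $z_{v,2}$ is active if it is negative.

It remains to count these vertices $v$. Suppose $b$ seeds are touched, and let $A$ be the set of touched ordinary vertices, so $|A|\le H\le L$. By expansion there are at least $|A|$ such vertices. The neighbors of the touched seeds show that there are also at least $2b-|A|$. Averaging the two bounds, there are at least $b$. With the $k-b$ untouched seeds, this gives $k$ active variables.
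\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $|r|$ be the number of $+1$ entries of $r$. Let $\theta(v)$ be the least integer $\theta\ge0$ with $\Pr[|r|\ge\theta]\le p(v)$, and put $f(v,r)=\mathbf 1[|r|\ge\theta(v)]$. Since $\theta(v)$ is nonincreasing in $v$, the function $f$ is monotone.

Every atom of $\mathrm{Bin}(n,\frac12)$ has mass at most $1/\sqrt n$. So $\E_r[f(v,r)]$ is within $1/\sqrt\ell$ of $p(v)$. Now fix the coordinates of $\pi$ one at a time. The $i$-th step changes the conditional expectation by at most the mass of an atom of $\mathrm{Bin}(\ell-i,\frac12)$. The total error is at most $(t+1)/\sqrt{\ell-t}\le\xi$.
\end{proof}

The remaining two proofs share two observations.

First, we may compute correlations with $p$ in place of $f$, treating the auxiliary features $r$ as having correlation $0$. At a restriction that fixes no auxiliary feature, Lemma~\ref{lem:noise} shows that this changes each correlation by at most $\xi=0.1\alpha\lambda$. All correlations are nonnegative by monotonicity. So Lemma~\ref{lem:compare} gives the following rule, and all correlations below refer to $p$.
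\begin{equation}\label{eq:margin}
\text{If the correlation of $i$ exceeds that of $j$ by at least $0.3\alpha\lambda$, then $i$ outranks $j$.}
\end{equation}

Second, call a restriction $\rho$ \emph{safe} if it fixes only decoys and $\E[(\lambda P)^2\mid\rho]\le\delta^2$. The empty restriction is safe by \eqref{eq:sigma} and \eqref{eq:variance}. The values of $q$ lie in $[\frac18,\frac58]$. On this interval $\kappa$ is $8$-Lipschitz, because its branch $q/\gamma$ is used only when $\gamma\ge q\ge\frac18$. Also $\kappa(\mu)=\kappa_0$. For safe $\rho$ we therefore have
\[
\bigl|\E[\kappa(q)\mid\rho]-\kappa_0\bigr|\le8\delta\le0.08\,\alpha\kappa_0 .
\]
Since $\kappa_0\tau=\lambda(1+\alpha/2)$, this gives
\begin{equation}\label{eq:window}
\lambda(1+0.4\alpha)\ \le\ \tau\,\E[\kappa(q)\mid\rho]\ \le\ \lambda(1+0.6\alpha).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mon-succeeds}]
We show that \Top{(k+1)} can follow the usual term-by-term evaluation of $\tribes$, querying only features of $x$. Call a term \emph{dead} if one of its features is fixed to $-1$. Call it \emph{open} if it is not dead and one of its features is fixed. We maintain the invariant that at most one term is open.

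Consider a node $\rho$ at which $\tribes$ is not yet determined. Let $b$ be the number of dead terms. Let $u$ be the number of fixed features in the open term, with $u=0$ if there is no open term. Put
\[
R=2^u(1-2^{-w})^{-b}\ge1 .
\]
The \emph{leading} features are the free features of the open term if there is one, and otherwise all features of the terms that are not dead. We compare them with the other features.

\emph{Features of $x$.} A free feature $i$ of $x$ has correlation $\E[\partial_i\tribes\mid\rho]\cdot\E[\kappa(q)]$. If $i$ is leading, then
\[
\E[\partial_i\tribes\mid\rho]=2^{-(w-u)}(1-2^{-w})^{m-1-b}=R\tau .
\]
By \eqref{eq:window} for the empty restriction, its correlation is at least $R\lambda(1+0.4\alpha)$. If $i$ lies in a dead term, its correlation is $0$. In the remaining case $u\ge1$ and no feature in the term of $i$ is fixed, so
\[
\E[\partial_i\tribes\mid\rho]=2^{-w}(1-2^{-w})^{m-2-b}(1-2^{-(w-u)})\le R\tau/2 .
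\]
Such a feature has at most half the correlation of a leading one.

\emph{Decoys.} Let $\gamma'=\E[\tribes\mid\rho]$. Deleting terms cannot raise the probability that $\tribes=1$, and conditioning on $u$ features raises it by a factor of at most $2^u$. So $\gamma'\le R\gamma$. Also $1-\gamma'\le(1-2^{-w})^{m-b}\le R(1-\gamma)$. Hence
\[
\E[p\mid\rho,z]=\frac{\gamma'}\gamma\min\{q,\gamma\}+\frac{1-\gamma'}{1-\gamma}\max\{q-\gamma,0\}
\]
is a nondecreasing $R$-Lipschitz function of $q$, and thus a nondecreasing $R\lambda$-Lipschitz function of $P$. Since $\partial_jP\ge0$, decoy $j$ has correlation at most $R\lambda\,\E[\partial_jP]$. This equals $R\lambda$ unless $j$ is a seed.

By \eqref{eq:margin}, the best-ranked leading feature can be preceded only by the $k$ seeds. It is therefore a candidate of \Top{(k+1)}, and querying it preserves the invariant. We stop when $\tribes$ is determined, and output its value, or else at depth $h$.

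Every answer $-1$ kills a new term. So a path that ends with $\tribes$ undetermined has $h$ answers, of which fewer than $m\le h/4$ are $-1$. Distinct paths have distinct answer strings. Their total probability is at most $\Pr[\mathrm{Bin}(h,\frac12)\le h/4]\le e^{-h/8}$, by Hoeffding's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mon-fails}]
We first show that at a safe node $\rho$ of depth at most $H$, all candidates of \Top{k} are decoys. Each feature of $x$ has correlation $\tau\,\E[\kappa(q)\mid\rho]\le\lambda(1+0.6\alpha)$, by \eqref{eq:window}.

By \eqref{eq:coupling}, a free decoy $j$ has correlation $\E[\partial_jq\mid\rho]$. We have $\partial_jq=\lambda\,\partial_jP$ unless $|\lambda P|>\frac18$ at one of the two points $z^{j\to\pm1}$. By Markov's inequality and safety, this exception has conditional probability at most $2\cdot64\delta^2$. When it occurs we still have $\partial_jq\ge0\ge\lambda\,\partial_jP-3\lambda$. So each of the $k$ decoys provided by Lemma~\ref{lem:decoys}(iii) has correlation at least
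\[
\lambda(1+\alpha-384\delta^2)\ge\lambda(1+0.9\alpha).
\]
By \eqref{eq:margin}, these $k$ decoys outrank every feature that is not a decoy, as claimed.

Now follow a uniform input down $T$, stopping at the first node that is a leaf or is not safe. All queries made before stopping are decoys. The unsafe stopping nodes are disjoint subcubes, and on each of them the mean of $(\lambda P)^2$ exceeds $\delta^2$. By \eqref{eq:variance}, their total probability is at most $\sigma^2/\delta^2$. With the remaining probability the input reaches a leaf that fixes no feature of $x$. The label of such a leaf disagrees with $\tribes$ with conditional probability at least $\min\{\gamma,1-\gamma\}=\gamma$.
\end{proof}

\subsection{Proofs deferred from Section~\ref{sec:tradeoff}}\label{app:tradeoff}

We use Burkholder's weak-type inequality \cite[Theorem 3.1]{Bur73}: for every real martingale $M_0,\dots,M_H$ and every $a>0$,
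\begin{equation}\label{eq:burkholder}
a\cdot\Pr\Bigl[M_0^2+\sum_{t<H}(M_{t+1}-M_t)^2>a^2\Bigr]\le3\,\E|M_H| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(a)]
Let $g(x)=2\Pr[y=1\mid x]-1$, and view trees as $\pm1$-valued, so that $T$ has accuracy $\frac12+\frac12\E[gT]$. Write $g_i(\rho)=\E[\partial_ig\mid\rho]\ge0$. By Lemma~\ref{lem:compare}, the ranking at $\rho$ lists the free features in nonincreasing order of $g_i(\rho)$. Let $T^*$ be an optimal tree of depth at most $h$.

Suppose a tree $T$ on the free features of $\rho$ has root $x_i$ and subtrees $T_\pm$. Then $T=\frac12(T_++T_-)+\frac12x_i(T_+-T_-)$. The second summand contributes $\E[\partial_ig\cdot\frac12(T_+-T_-)\mid\rho]$ to $\E[gT\mid\rho]$. Since $\partial_ig\ge0$, we get
\begin{equation}\label{eq:delete}
\E[gT\mid\rho]\le\max_{\pm}\E[gT_\pm\mid\rho]+g_i(\rho).
\end{equation}

\emph{Many choices.} We claim that for every $\rho$ and every such $T$ of depth at most $t$, some tree $T'$ of depth at most $t$, which is $k$-admissible when placed at $\rho$, has $\E[gT'\mid\rho]\ge\E[gT\mid\rho]-t/\sqrt k$. We use induction on $t$; constant trees need no change. If the root $x_i$ of $T$ is a candidate, keep it and apply the induction hypothesis at both children. Otherwise $k$ features have $g_j(\rho)\ge g_i(\rho)$. Bessel's inequality $\sum_jg_j(\rho)^2\le1$ then gives $g_i(\rho)\le1/\sqrt k$. Apply \eqref{eq:delete}, and then apply the induction hypothesis at $\rho$ to the better subtree. This proves the claim. Taking $T=T^*$ shows that \Top{k} has accuracy at least $\opt_h-h/(2\sqrt k)$.

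\emph{Large depth.} Consider the tree of depth $H$ that always queries the top-ranked feature. It is $k$-admissible. Let $\rho_0,\dots,\rho_H$ be the path of a uniform input, held constant if the features run out. Define the martingales
\[
M_t=\E[g\mid\rho_t],\qquad A_t=\E[gT^*\mid\rho_t].
\]
With its best leaf labels, this tree has accuracy $\frac12+\frac12\E|M_H|$, and \Top{k} does at least as well. The increment $|M_{t+1}-M_t|$ equals $\max_ig_i(\rho_t)$, read as $0$ if no feature is free. At most $h$ applications of \eqref{eq:delete} reduce the restriction of $T^*$ to $\rho_t$ to a constant. Hence
\begin{equation}\label{eq:increment}
|M_{t+1}-M_t|\ge\frac{A_t-|M_t|}h .
\end{equation}
Since $\E|M_t|\le\E|M_H|$, each increment has expected absolute value at least $(A_0-\E|M_H|)/h$. The expected squares of the $H$ increments sum to at most $\E[M_H^2]\le1$, so $A_0-\E|M_H|\le h/\sqrt H$. Thus \Top{k} has accuracy at least $\opt_h-h/(2\sqrt H)$. As $4\max\{k,H\}\ge k+H$, the two bounds together prove the first assertion.

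\emph{Accuracy near one half.} Suppose $\eps\le\frac1{16}$, $\opt_h\ge1-\eps$, and \Top{k} has accuracy at most $\frac12+\eps$. Then $A_0\ge1-2\eps$ and $\E|M_H|\le2\eps$. So $1-A_t+|M_t|$ is a nonnegative submartingale with final mean at most $4\eps$. By Doob's maximal inequality, it stays below $\frac12$ with probability at least $1-8\eps\ge\frac12$. On that event, \eqref{eq:increment} shows that every increment exceeds $1/(2h)$ in absolute value. Applying \eqref{eq:burkholder} with $a=\sqrt H/(2h)$ gives $\sqrt H/(4h)\le6\eps$, that is, $H\le576\eps^2h^2$.
\end{proof}

\end{document}
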